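# Centroid Approximation in Polynomial Time for Byzantine-Tolerant Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server cannot tell which $t$ of its $n$ clients are Byzantine. It can therefore locate the non-faulty average only up to the radius of the smallest ball containing all averages of $n-t$ updates. Cambus, Melnyk, Milentijević and Schmid measure aggregation rules in multiples of this radius, and reach ratio $1$ under weak validity in exponential time. We ask which ratio is possible in polynomial time. Under the randomized exponential time hypothesis, the answer is exactly $2$, the ratio of plain averaging. If a fraction $\delta$ of the received vectors may be Byzantine, we determine the best ratio up to a factor $1-\delta$. It equals $2-(4+o(1))\delta\ln(1/\delta)$ as $\delta\to0$. If the server must also report an error bound, the threshold is exactly $\sqrt{\delta(1-\delta)}/\varphi(\Phi^{-1}(\delta))$ for every rational $\delta<1/2$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. One algorithm gives both upper bounds.

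## 1 Introduction

In federated learning, clients train on private data and a server averages their updates. When some clients are Byzantine, the server would like to average only the non-faulty updates. With heterogeneous data it cannot identify them, so every average of $n-t$ received vectors is a candidate.

Cambus and Melnyk [2] proposed to compare the error of an aggregation rule with the radius of the smallest ball covering all candidates. Cambus, Melnyk, Milentijević and Schmid [1] studied how validity conditions affect this ratio. The optimum is $1$ under weak validity and $2$ under strong validity, and it grows with the dimension under box and convex validity. These bounds disregard running time. The rule with ratio $1$ enumerates all $\binom nt$ candidates and returns the center of their covering ball. In this work, we determine how much of its advantage an efficient server can keep.

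### 1.1 Why finding the center is a separate problem

Hardness of the radius does not imply hardness of the center. For $t=n/2$, the candidates are symmetric about the plain average. The center is then trivial to compute, although the radius is hard to approximate. Likewise, if many distant candidates are hidden in orthogonal directions, the average remains an almost optimal center.

A ratio close to $2$ arises when the distant candidates all lie in *one* direction. A lower bound must hide this direction and also exclude every competing one.

### 1.2 Contributions

Let $\delta$ be the fraction of the received vectors that may be Byzantine, and put
$$\beta=\frac{\varphi(\Phi^{-1}(\delta))^2}{\delta(1-\delta)}.$$

Our first main contribution is an algorithm that, for fixed $\delta$, achieves any ratio above $2/(1+\beta)$ in polynomial time. It also reports a ball containing all candidates, whose radius is within a factor arbitrarily close to $1/\sqrt\beta$ of the optimum.

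Our second main contribution is a pair of lower bounds under the randomized exponential time hypothesis. The factor $1/\sqrt\beta$ is optimal, and the ratio $2/(1+\beta)$ is optimal up to a factor $1-\delta$. No $\delta<1/2$ admits an approximation scheme. When Byzantine clients may stay silent, as in [1], the threshold is exactly $2$ for every fixed $t/n$. Weak validity then has no advantage over strong validity.

The exact ratio for fixed $\delta$ remains open. The exponent of our running time depends on $\delta$ and on the accuracy, so the algorithm is of theoretical interest.

### 1.3 Related Work

The constant-ratio algorithms analyzed in [1, 2] take exponential time, and the lower bounds there come from validity alone. The follow-up [3] studies balls around the non-faulty inputs, which is a different measure. We know of no earlier computational lower bound for centroid approximation.

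The covering radius is essentially the resilience parameter of Steinhardt, Charikar and Valiant [4]. The closest earlier work is by Hopkins and Li [5]. They show that resilience is hard to approximate under the small-set expansion hypothesis. They also show that robust mean estimation is hard under a new version of that hypothesis in which the non-expanding set is assumed to be unique. The idea of hiding a single direction is theirs. We derive uniqueness from a standard hypothesis and control the constants. Bhattiprolu [6] recently proved strong hardness for the related $\ell_2/\ell_1$ distortion of a subspace.

As $\delta\to1/2$, our factor $1/\sqrt\beta$ tends to the constant $\sqrt{\pi/2}$ of Nesterov [7]. Briët, Regev and Saket [8], building on [9], proved that constant optimal. From them we take the encoding of labelings in a real subspace, and the use of a central limit theorem for spread vectors.

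Our algorithm combines conditioning and threshold rounding [10, 11] with the core-set iteration of [12]. Our reduction uses Freivalds' product test [13], the Ruzsa–Szemerédi arrangement of triangles [14], and a vector-valued Hadamard encoding as in Lin [15].

## 2 Model and Definitions

A server receives vectors $v_1,\dots,v_n\in\mathbb Q^d$, of which at most $t=\delta n$ are Byzantine. The dimension is part of the input, and $\delta\in(0,1/2)$ is a fixed rational number. A silent client is known to be faulty and lowers both $n$ and $t$ by one. We return to silent clients in Section 3.3.

### 2.1 Centroid approximation

**Definition 2.1 (Candidate centroids [1, 2]).** The set $S_{\rm Cent}$ consists of the averages of all subsets of $n-t$ received vectors. We write $K$ for its convex hull and $\mathrm{Rad}$ for the radius of its minimum covering ball.

The non-faulty centroid $\mathrm{Cent}^\star$ lies in $K$, and it can be any element of $S_{\rm Cent}$. We translate the inputs so that $\sum_i v_i=0$. Then $0\in K$ and $K=\mathrm{Cent}(\mathcal W)$, where
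$$\mathrm{Cent}(w)=-\frac1{n-t}\sum_i w_iv_i,\qquad \mathcal W=\Big\{w\in[0,1]^n:\sum_iw_i=t\Big\}.$$

**Definition 2.2 (Centroid approximation).** An algorithm computes an *$\alpha$-approximation* if its output $o$ satisfies $\|o-\mathrm{Cent}^\star\|\le\alpha\,\mathrm{Rad}$. It computes a *certified $\kappa$-approximation* if it outputs a ball $B(o,\rho)\supseteq K$ with $\rho\le\kappa\,\mathrm{Rad}$. A randomized algorithm must succeed with probability at least $2/3$ for every input and every Byzantine set.

We use the functions
$$I(p)=\varphi(\Phi^{-1}(p)),\qquad \sigma(p)=\sqrt{p(1-p)},$$
so that $\sqrt\beta=I(\delta)/\sigma(\delta)$. The function $I$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. For a standard Gaussian $G$, the value $I(p)$ is the maximum of $\mathbb E[wG]$ over $[0,1]$-valued $w$ with mean $p$. A threshold indicator attains it. As $p\to0$, we have $I(p)\sim p\sqrt{2\ln(1/p)}$.

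### 2.2 Validity conditions and the hardness assumption

*Weak validity* requires the output $v$ when all clients are non-faulty and hold $v$. Every finite approximation ratio implies it. *Strong validity* requires the output $v$ whenever all non-faulty clients hold $v$.

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $2^{cN}$. Call a 3-CNF formula *isolated* if it has at most one satisfying assignment. By isolation [16] and sparsification [17], rETH excludes time $2^{o(N)}$ even for isolated formulas with at most $N$ variables and $N$ clauses.

## 3 Centroid approximation in polynomial time

We first present the algorithm and then the lower bounds. Put
$$\gamma=\min\Big\{\frac{1+\beta}{1-\delta},\ \ 2-\Big(1-\frac2\pi\Big)\frac{1-2\delta}{1-\delta}\Big\}\in(1,2).$$

**Theorem 3.1.** Fix a rational $\delta\in(0,1/2)$ and $\varepsilon>0$.

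1. A randomized polynomial-time algorithm computes a $(2/(1+\beta)+\varepsilon)$-approximation and a certified $(1/\sqrt\beta+\varepsilon)$-approximation.
2. Under rETH, no randomized polynomial-time algorithm computes a $(2/\gamma-\varepsilon)$-approximation or a certified $(1/\sqrt\beta-\varepsilon)$-approximation.

Since $\beta\sim2\delta\ln(1/\delta)$, both $2/(1+\beta)$ and $2/\gamma$ equal $2-(4+o(1))\delta\ln(1/\delta)$. Table 1 gives an overview.

| $\delta$ | lower bound | upper bound | plain average | certified threshold |
|---|---|---|---|---|
| $1/3$ | $1.09$ | $1.26$ | $4/3$ | $\approx1.30$ |
| $1/10$ | $1.34$ | $1.50$ | $1.80$ | $\approx1.71$ |
| $1/100$ | $1.84$ | $1.87$ | $1.98$ | $\approx3.73$ |
| general | $2/\gamma$ | $2/(1+\beta)$ | $2(1-\delta)$ | $1/\sqrt\beta$ |

*Table 1: Polynomial-time ratios. With unlimited time, both optimal ratios are $1$.*

### 3.1 Upper bounds

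**Lemma 3.2 (Plain average).** The average of all vectors is a $2(1-\delta)$-approximation.

*Proof.* If $w\in\mathcal W$, then $w'=\frac{\delta}{1-\delta}(\mathbf 1-w)\in\mathcal W$ and $\mathrm{Cent}(w')=-\frac\delta{1-\delta}\mathrm{Cent}(w)$. These two points of $K$ are at distance $\|\mathrm{Cent}(w)\|/(1-\delta)$, which is at most $2\,\mathrm{Rad}$. ∎

Our algorithm rounds a semidefinite relaxation in one of two ways, chosen at random. The next inequality determines the probabilities.

**Lemma 3.3.** The ratio $I/\sigma$ increases on $(0,1/2]$ and never exceeds $\sqrt{2/\pi}$. Moreover, there is $\theta\in[\beta,1)$ such that
$$\theta I(p)+(1-\theta)I(\delta)\ge\sqrt\beta\,\sigma(p)\qquad\text{for all }p\in[0,1].$$

*Proof.* By symmetry, $I=F\circ\sigma$ for a function $F$ on $[0,1/2]$ with $F(0)=0$. We show that $F$ is strictly convex. For $p<1/2$, put $z=-\Phi^{-1}(p)$ and $\psi=2\Phi(z)-1=1-2p$. Since $I'(p)=z$,
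$$F'(\sigma(p))=z\sqrt{1-\psi^2}/\psi .$$
The logarithmic derivative of this expression in $z$ is negative exactly when $\Delta=z\psi'-\psi+\psi^3$ is positive. The function $\Delta$ vanishes at $0$ and at $\infty$, and $\Delta'=\psi'(3\psi^2-z^2)$. The ratio $\psi/z$ decreases from $\sqrt{2/\pi}>1/\sqrt3$ to $0$. Hence $\Delta$ first increases and then decreases, so it is positive.

Thus $F'$ increases strictly, with limit $\sqrt{\pi/2}$ at $1/2$. Convexity gives the first claim, because $2F(1/2)=\sqrt{2/\pi}$.

Set $\theta=\sqrt\beta/F'(\sigma(\delta))$. Strict convexity gives $\theta<1$, and $\theta\ge\sqrt\beta\sqrt{2/\pi}\ge\beta$. The stated inequality is the tangent inequality for $F$ at $\sigma(\delta)$, multiplied by $\theta$. ∎

**Lemma 3.4 (Distant candidates).** Fix $\varepsilon>0$. Given a point $o$, one can find in expected polynomial time a number $\rho$ and a point $y\in K$ such that $K\subseteq B(o,\rho)$ and $\|y-o\|\ge(\sqrt\beta-\varepsilon)\rho$.

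*Proof.* We use the degree-$(2k+2)$ Lasserre relaxation of the constraints $w\in\{0,1\}^n$ and $\sum_iw_i=t$, with the following standard properties [10, 11].

- Every distribution on feasible points is a solution, and the expectation of a quadratic can be optimized in time $n^{O(k)}$. Numerical errors are absorbed into $\varepsilon$.
- A solution has a mean $p\in\mathcal W$ and a covariance matrix $C\succeq0$ with $C_{ii}=\sigma(p_i)^2$.
- A solution can be conditioned on up to $k$ variables while keeping the previous property. It is the average of its conditionings.

Let $\rho^2$ be the maximum of the relaxed expectation $\tilde{\mathbb E}\|\mathrm{Cent}(w)-o\|^2$. Then $K\subseteq B(o,\rho)$.

*Conditioning.* Conditioning on $w_j$ lowers the expected variance of $w_i$ by $C_{ij}^2/C_{jj}\ge4C_{ij}^2$. Variances are at most $1/4$. We condition on randomly chosen variables, whose number is uniform in $\{0,\dots,k-1\}$. The resulting pair $(p,C)$ then satisfies
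$$\mathbb E\,\frac1{n^2}\sum_{i,j}C_{ij}^2\le\frac1{16k}.\tag{1}$$

*Rounding.* Draw $g\sim N(0,C)$. Independently, let $b=p$ with probability $\theta$, and $b=\delta\mathbf 1$ otherwise. Put
$$\tau_i=\frac{\sqrt\beta\,\sigma(p_i)}{\theta I(p_i)+(1-\theta)I(\delta)},\qquad w_i=b_i+\tau_i\Big(\mathbf 1\big[g_i>\sigma(p_i)\Phi^{-1}(1-b_i)\big]-b_i\Big),$$
with $w_i=b_i$ if $\sigma(p_i)=0$. Lemma 3.3 gives $\tau_i\le1$, so $w\in[0,1]^n$.

For fixed $(p,C)$, we have $\mathbb E[w\mid b]=b$ and $\mathbb E[(w_i-b_i)g_j]=\sqrt\beta\,C_{ij}$. Thus $w-b-\sqrt\beta g$ is uncorrelated with $g$, and
$$\begin{aligned}\mathbb E\|\mathrm{Cent}(w)-o\|^2&=\mathbb E\|\mathrm{Cent}(b)-o\|^2+\mathbb E\|\mathrm{Cent}(w-b)\|^2\\&\ge\theta\|\mathrm{Cent}(p)-o\|^2+\beta\,\mathbb E\|\mathrm{Cent}(g)\|^2.\end{aligned}$$
Since $\theta\ge\beta$, averaging over the conditioning gives at least $\beta\rho^2$.

*Restoring feasibility.* Let $\bar w$ be the average entry of $w$. The correlation between functions of two jointly Gaussian variables is, in absolute value, at most that of the variables. Also, $\tau_i=O_\delta(\sigma(p_i))$. Hence $|\mathrm{Cov}(w_i,w_j\mid b)|=O_\delta(|C_{ij}|)$, and (1) gives $\mathbb E(\bar w-\delta)^2=O_\delta(k^{-1/2})$.

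Put $w'=\frac\delta{\bar w}w$ if $\bar w\ge\delta$, and $w'=\mathbf 1-\frac{1-\delta}{1-\bar w}(\mathbf 1-w)$ otherwise. Then $y=\mathrm{Cent}(w')$ lies in $K$, and $\mathrm{Cent}(w)=\lambda y$ with $|\lambda-1|\le|\bar w-\delta|/\delta$. As $\|y\|\le2\rho$, we obtain
$$\big(\mathbb E\|y-o\|^2\big)^{1/2}\ge\big(\sqrt\beta-O_\delta(k^{-1/4})\big)\rho.$$
Choose $k$ so that the error term is at most $\varepsilon/2$. Since $\|y-o\|\le\rho$ always holds, each trial succeeds with constant probability. ∎

**Lemma 3.5.** Let $B(o,r)$ be the minimum covering ball of a finite subset of a compact set $A$, and let $L=\max_{y\in A}\|y-o\|>0$. The covering radius of $A$ is at least $(L^2+r^2)/(2L)$.

*Proof.* Let $B(c,R)$ be the minimum covering ball of $A$. The point $o$ is a convex combination of points of $A$ at distance $r$ from $o$. Averaging their squared distances to $c$ gives $R^2\ge r^2+\|c-o\|^2$. Also, $\|c-o\|\ge L-R\ge0$. Substituting gives the claim. ∎

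*Proof of Theorem 3.1(1).* Assume $\mathrm{Rad}>0$, and start with $A=\{0\}$. In each iteration, compute the minimum covering ball $B(o,r)$ of $A$ and apply Lemma 3.4 to $o$. If $\|y-o\|\le(1+\varepsilon)r$, output $o$ and $\rho$. Otherwise, add $y$ to $A$.

After the first iteration, $r\ge(\sqrt\beta-\varepsilon)\mathrm{Rad}/2$. By Lemma 3.5, each further addition multiplies $r$ by $1+\Omega(\varepsilon^2)$. Since $r\le\mathrm{Rad}$, the number of iterations is constant.

At termination, $\rho\le\kappa r\le\kappa\,\mathrm{Rad}$ with $\kappa=(1+\varepsilon)/(\sqrt\beta-\varepsilon)$. For $L=\max_{y\in K}\|y-o\|\le\kappa r$, Lemma 3.5 gives
$$\frac L{\mathrm{Rad}}\le\frac{2L^2}{L^2+r^2}\le\frac2{1+\kappa^{-2}}.$$
Rescale $\varepsilon$, and stop the algorithm after three times its expected running time. ∎

### 3.2 Lower bounds

The reduction has three stages. We encode the satisfying assignment as three matrices, each of which is tested by one short query. We then build a real subspace in which only the correct answers to these queries can carry a large coordinate, apart from rare queries. Finally, we construct clients whose inputs look Gaussian in all directions except one.

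**Lemma 3.6 (Matrix test).** Let $\mathbb F$ be a fixed field of size $q$. From an isolated formula with at most $N$ variables and clauses, one can construct in polynomial time dimensions $k_j,h_j\ge2$ for $j=1,2,3$ with $\sum_j(k_j+h_j)=O(N/\log N)$, and a test with the following properties.

Given matrices $W_j\in\mathbb F^{k_j\times h_j}$, the test draws independent uniform $x_j\in\mathbb F^{k_j}$ and reads only $(x_j,W_j^{\top}x_j)_j$. If the formula is satisfiable, one triple $W^\star$ always passes. Every other triple, and every triple in the unsatisfiable case, passes with probability at most $2/q$.

*Proof.* We first write the formula as at most $4N$ equations $f(u)f'(u)=0$ with affine forms $f,f'$. Each variable gives $u_i(1-u_i)=0$. For a clause, let $f_1,f_2,f_3$ indicate that its literals are false. Introduce a new variable $g$ and require
$$f_1(g-f_2)=0,\qquad(1-f_1)g=0,\qquad gf_3=0.$$
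Solutions correspond bijectively to satisfying assignments.

Let $s=\lfloor\frac1{10}\log_2N\rfloor$ and $k=2^{s+1}$. A *slot* is a pair $(i,\tau)$ with $1\le i\le2^s$ and $\tau\in\{1,2,4,\dots,2^{s-1}\}$. Distribute the equations over the slots of $b=\lceil4N/(s2^s)\rceil$ blocks. Block $B$ has two $k\times k$ matrices $P_B,Q_B$. For the equation in slot $(i,\tau)$, put
$$P_B[i,i+\tau]=f(u),\qquad Q_B[i+\tau,i+2\tau]=f'(u).$$
All other entries are zero. Two powers of two sum to $2\tau$ only if both equal $\tau$, so $(P_BQ_B)[i,i+2\tau]=f(u)f'(u)$.

Consider all pairs
$$W_1=(P_1|\cdots|P_b|R_1|\cdots|R_b),\qquad W_2=(Q_1^\top|\cdots|Q_b^\top),$$
where $u$ is arbitrary and each $R_B$ is any $k\times k$ matrix vanishing at the positions $(i,i+2\tau)$. These pairs form an affine space $\mathcal A$. Solutions are given by its elements with $P_BQ_B=R_B$ for all $B$. The widths of $W_1,W_2$ are $O(N/\log N)$.

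The space $\mathcal A$ is defined by at most $3k^2b=O(N^{1.1})$ equations. Arrange them as one equation between $m\times m$ matrices, with $m=O(N^{0.55})$:
$$\sum_{j\le2,\ i\le k}L_{ji}(W_j[i])=C.$$
Here $W_j[i]$ is row $i$ of $W_j$, and each $L_{ji}$ is linear. Let $W_3$ consist of $2k^2$ blocks $Y_{jii'}\in\mathbb F^{m\times m}$ placed side by side. Its width is $O(N^{0.75})$. The test checks
$$\begin{aligned}(x_1^\top P_B)(Q_Bx_2)&=(x_1^\top R_B)x_2&&\text{for all }B,\\ \textstyle\sum_{i'}x_j[i']\,(x_3^\top Y_{jii'})&=x_3^\top L_{ji}(x_j^\top W_j)&&\text{for all }j\le2,\ i\le k,\\ \textstyle\sum_{j,i}x_3^\top Y_{jii}&=x_3^\top C.\end{aligned}$$
These equations hold identically exactly when $P_BQ_B=R_B$, $Y_{jii'}=L_{ji}(W_j[i'])$ and $(W_1,W_2)\in\mathcal A$. Otherwise, passing requires a nonzero linear or bilinear form to vanish, which has probability at most $2/q$. ∎

The next lemma recovers matrices from answers that are only occasionally consistent. The required field size does not depend on the dimensions.

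**Lemma 3.7 (Agreement).** Let $\eta>0$, and let $q$ be sufficiently large in terms of $\eta$. Let $(x,r)\in\mathbb F^k\times\mathbb F^h$ and $(y,c)\in\mathbb F^h\times\mathbb F^k$ be independent random pairs with $x$ and $y$ uniform. There is a list $\mathcal L$ of at most $4/\eta$ matrices such that
$$\Pr\big[r\cdot y=x\cdot c\ \text{ and }\ r\ne W^\top x\text{ for all }W\in\mathcal L\big]\le\eta.$$

*Proof.* Multiplying $(x,r)$ by a random nonzero scalar does not change the event. We may thus assume that the law of $(x,r)$ is scale-invariant. Start with the empty list, and let $E$ be the event that no listed matrix satisfies $r=W^\top x$. While the bound fails, we find $W$ with $\Pr[E,\ r=W^\top x]\ge\eta/4$ and add it. This can happen at most $4/\eta$ times. Below, $o(1)$ refers to $q\to\infty$, uniformly in $k$ and $h$.

For fixed $(y,c)$, let $E'$ be the event that $E$ holds and $r\cdot y=x\cdot c$. Let $p=\Pr[E']$. Let $b_m$ be the probability that $m$ independent copies of $(x,r)$ all satisfy $E'$, with $\sum x_i=0$ and $\sum r_i\ne0$. This event forces $(\sum r_i)\cdot y=0$, so $\mathbb E_{y,c}\,b_m\le q^{-k-1}$.

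Since $\mathbb Ep>\eta$, we have $p>\eta/2$ with probability more than $\eta/2$. By Markov's inequality, we can fix $(y,c)$ with $p>\eta/2$ and $b_4+b_9\le4q^{-k-1}/\eta$. Let $\nu$ be the law of $(x,r)$ given $E'$. It is scale-invariant. For four or nine independent samples from $\nu$,
$$\Pr\Big[\sum x_i=0,\ \sum r_i\ne0\Big]=o(q^{-k}).\tag{2}$$

Put $f(x)=\Pr[E'\mid x]\in[0,1]$. Averaged over scalings, a nontrivial character of $\mathbb F^k$ equals $1$ on a hyperplane and $-1/(q-1)$ elsewhere. Hence all nontrivial Fourier coefficients of $f$ have modulus at most $1/q$. Their squared moduli sum to at most $p$. For three samples from $\nu$, the sum $x_1+x_2+x_3$ therefore takes each value with probability $(1\pm\frac1{p^2q})q^{-k}$.

Independently for each $z\in\mathbb F^k$, draw $g(z)$ as $r_1+r_2+r_3$ conditioned on $x_1+x_2+x_3=z$. By (2) with nine samples and the symmetry of $\nu$, the equation $g(z)+g(z')=g(z+z')$ fails with probability $o(1)$ for uniform $z,z'$. Coincidences among the three arguments contribute at most $3/q$. By (2) with four samples, $g(x)\ne r$ with probability $o(1)$ under $\nu$. Fix $g$ with both properties.

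The Blum–Luby–Rubinfeld theorem [18] states that a map between finite abelian groups that fails additivity with probability $\epsilon<1/6$ is $2\epsilon$-close to an additive map. Call this map $L$. The $x$-marginal of $\nu$ has density at most $1/p$, so $r=L(x)$ with probability $1-o(1)$ under $\nu$.

For each $\lambda\ne0$, the same holds for the additive map $x\mapsto\lambda^{-1}L(\lambda x)$. Summing three samples shows that the two maps agree on a $1-o(1)$ fraction of $\mathbb F^k$, so they are equal. Thus $L(x)=W^\top x$ for a matrix $W$, and $\Pr[E,\ r=W^\top x]\ge(1-o(1))p\ge\eta/4$. ∎

We now define the subspace. A *query* is a tuple $z=(x_j,y_j)_{j\le3}$ with $x_j\in\mathbb F^{k_j}$ and $y_j\in\mathbb F^{h_j}$. A *label* is a tuple $\ell=(r_j,c_j)_{j\le3}$ with $r_j\in\mathbb F^{h_j}$ and $c_j\in\mathbb F^{k_j}$. The set $V$ of queries and the set $\Sigma$ of labels have size $2^{O(N/\log N)}$. For real arrays on $V\times\Sigma$, we use the inner product
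$$\langle a,a'\rangle=\mathbb E_z\sum_\ell a(z,\ell)a'(z,\ell).$$
It is a multiple of the standard one, so it gives the same approximation ratios.

A label is *admissible* at $z$ if it equals $(W_j^\top x_j,W_jy_j)_j$ for some triple $W$, and $(x_j,r_j)_j$ passes the test. Let $T_z$ be the linear space of matrix triples
$$M=(x_j\tilde y_j^\top+\tilde x_jy_j^\top)_{j\le3},\qquad\tilde x_j,\tilde y_j\text{ arbitrary}.$$
An admissible label defines the linear functional $\ell(M)=\sum_j(r_j\cdot\tilde y_j+\tilde x_j\cdot c_j)$ on $T_z$. This is well defined because it equals $\sum_j\mathrm{tr}(W_j^\top M_j)$. Distinct labels give distinct functionals.

Let $H$ consist of the arrays $a$ supported on admissible pairs such that, for all $M$ and all $\lambda\in\mathbb F$,
$$\sum_{\ell:\ \ell(M)=\lambda}a(z,\ell)\quad\text{is the same for every }z\text{ with }M\in T_z.$$
These are $2^{O(N/\log N)}$ linear equations with integer coefficients.

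If the formula is satisfiable, let $\pi(z)$ be the label given by $W^\star$, and let $e$ be the indicator array of the pairs $(z,\pi(z))$. The map $\pi$ is linear, and $e$ is a unit vector in $H$. All other pairs are called *false*. If the formula is unsatisfiable, all pairs are false and we put $e=0$.

**Lemma 3.8 (A single heavy direction).** Let $\epsilon>0$, and let $q$ be sufficiently large in terms of $\epsilon$. Every unit vector $a\in H$ satisfies
$$\mathbb E_z\max_{\ell:\,(z,\ell)\text{ false}}|a(z,\ell)|\le\epsilon.$$
In the satisfiable case, it also satisfies $\mathbb E_z|a(z,\pi(z))-\langle a,e\rangle|\le\epsilon$.

*Proof.* Let $f$ be an array whose only entry at query $z$ is a number $g(z)\in[-1,1]$ at a label $\ell_z$. Assume that $\ell_z$ is admissible whenever $g(z)\ne0$. Say that $z$ and $z'$ *agree* if their labels satisfy
$$r_j\cdot y'_j=x_j\cdot c'_j\quad\text{and}\quad r'_j\cdot y_j=x'_j\cdot c_j\qquad(j=1,2,3).$$
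We first show that, for independent uniform $z,z'$,
$$\langle a,f\rangle^2\le\mathbb E\big[g(z)g(z')\mathbf 1[z,z'\text{ agree}]\big]+O(1/q).\tag{3}$$

Fix a nontrivial additive character $\chi$ of $\mathbb F$. Draw $z$ uniformly and $M$ uniformly from $T_z$, and put $F_a=\sum_\ell a(z,\ell)\chi(\ell(M))$. By Parseval's identity, $\langle a,f\rangle=\mathbb E[F_a\overline{F_f}]$ and $\mathbb E|F_a|^2=1$. Since $a\in H$, the variable $F_a$ depends only on $M$. Cauchy–Schwarz gives
$$\langle a,f\rangle^2\le\mathbb E\big|\mathbb E[F_f\mid M]\big|^2=\mathbb E\big[g(z)g(z')\chi(\ell_z(M)-\ell_{z'}(M))\big],$$
where $z,z'$ are conditionally independent given $M$.

Compare this law of $(z,z',M)$ with a second law. In the second, $z$ and $z'$ are independent and $M_j=\lambda_jx_jy_j'^\top+\lambda_j'x_j'y_j^\top$ with independent uniform scalars. Averaging over the scalars gives exactly the indicator in (3). It remains to show that the two laws are $O(1/q)$-close in total variation.

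Both are products over $j$, so we drop this index. Call an outcome *generic* if $x,x'$ are linearly independent, $y,y'$ are linearly independent, and $M=\lambda xy'^\top+\lambda'x'y^\top$ with $\lambda\lambda'\ne0$. Both laws are invariant under $GL_k\times GL_h$, and under rescaling $x$ or $x'$ with $M$ fixed. These operations act transitively on generic outcomes. The two laws therefore coincide when conditioned on being generic.

The second law is generic with probability $1-O(1/q)$. Under the first, $M$ has rank two with probability $1-O(1/q)$. Given such an $M$, symmetry makes $x,x'$ independent uniform nonzero vectors of its column space. The same holds for $y,y'$ and its row space. Each pair is linearly dependent with probability $1/(q+1)$. If neither is, then $T_z\cap T_{z'}$ is spanned by $xy'^\top$ and $x'y^\top$, and the outcome is generic. This proves (3).

For the second claim of the lemma, take $\ell_z=\pi(z)$. Let $g$ be half the difference between $\mathrm{sign}(a(z,\pi(z))-\langle a,e\rangle)$ and its mean. All queries agree and $\mathbb Eg=0$, so the right side of (3) is $O(1/q)$. The quantity to be bounded equals $2\langle a,f\rangle$.

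For the first claim, let $\ell_z$ attain the maximum, and let $g(z)\in\{-1,0,1\}$ be the sign of that entry. We bound the probability that $z,z'$ agree and $g(z)g(z')\ne0$. For each $j$, apply Lemma 3.7 to $(x_j,r_j)$ and $(y'_j,c'_j)$. Outside an event of probability $3\eta$, agreement implies $r_j=W_j^\top x_j$ for a listed triple $W$. This triple passes the test at $z$, because $\ell_z$ is admissible. Listed triples other than $W^\star$ do so with total probability at most $(4/\eta)^3\cdot2/q$. This settles the unsatisfiable case.

In the satisfiable case, apply the same argument to $z'$. Outside probability $6\eta+O_\eta(1/q)$, we have $r_j=W_j^{\star\top}x_j$ and $r'_j=W_j^{\star\top}x'_j$ for all $j$. Since $\ell_z$ is false, $c_j\ne W_j^\star y_j$ for some $j$. Agreement then requires $x'_j\cdot(c_j-W_j^\star y_j)=0$, which has probability $1/q$. Choosing $\eta$ small and then $q$ large finishes the proof. ∎

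For a real random variable $X$, put
$$\mathrm{top}(X)=\sup\big\{\mathbb E[wX]/\sigma(\delta):0\le w\le1,\ \mathbb Ew=\delta\big\}.$$
This functional is $1/\sigma(\delta)$-Lipschitz in the Wasserstein-1 distance. Let $Z=(\xi-\delta)/\sigma(\delta)$ for a bit $\xi$ of mean $\delta$, and let $G$ be an independent standard Gaussian. Then $\mathrm{top}(Z)=1$ and $\mathrm{top}(G)=\sqrt\beta$.

**Lemma 3.9.** For all $\mu\in[-1,1]$,
$$\mathrm{top}\big(\mu Z+\sqrt{1-\mu^2}\,G\big)\le(1-\gamma/2)\mu+\gamma/2.$$

*Proof.* Given $w$, write $\mathbb E[w\mid\xi=1]=1-x$ and $u=x/(1-\delta)$. Then $\mathbb E[w\mid\xi=0]=\delta u$, and
$$\frac{\mathbb E[wZ]}{\sigma(\delta)}=1-u,\qquad\frac{\mathbb E[wG]}{\sigma(\delta)}\le\omega:=\frac{\delta I(x)+(1-\delta)I(\delta u)}{\sigma(\delta)}.$$

We bound $\omega$ in two ways. Concavity and Lemma 3.3 give $(1-\delta)I(\delta u)\le I(\delta x)\le\sqrt{\beta\delta x}$ and $I(x)\le\sigma(x)$. Hence
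$$\omega^2\le u\big(\sqrt{\delta(1-x)}+\sqrt\beta\big)^2\le u(1+\delta)(1-x+\beta)\le u\Big(\frac{1+\beta}{1-\delta}-u\Big).$$
Convexity of the square and $I^2\le\frac2\pi\sigma^2$ give $\omega^2\le\frac2\pi u(2-u)$. Since $u\le1/(1-\delta)$, the two bounds together yield $\omega^2\le u(\gamma-u)$.

The vector $(\gamma/2-u,\omega)$ thus has length at most $\gamma/2$. Taking its inner product with $(\mu,\sqrt{1-\mu^2})$ proves the claim. ∎

One difficulty remains. A vector of $H$ may concentrate its norm on few queries, and this could create an unwanted distant candidate. We let different clients combine very different numbers of queries. A given vector can then affect only few of the clients in this way.

**Lemma 3.10 (Hard input layouts).** Fix $\zeta>0$. From an isolated formula one can construct, in time $2^{O(N/\log N)}$, a space $H$ as above and input vectors in $H$ with sum zero and $t=\delta n$, such that the following holds.

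- If the formula is unsatisfiable, then $\mathrm{Rad}\le\sqrt\beta+\zeta$. Moreover, $\mathbb E_z\max_\ell|a(z,\ell)|\le\zeta\|a\|$ for all $a\in H$.
- If the formula is satisfiable, then $\mathrm{Rad}\le\gamma/2+\zeta$. Moreover, some $c^\star\in S_{\rm Cent}$ has $\langle c^\star,e\rangle\ge1-\zeta$.

*Proof.* Choose constants in the following order: a large integer $m$ and a small $\eta>0$; a large prime $q_0$ and a large integer $S$; a small $\epsilon\le\zeta$; and a power $q$ of $q_0$ large enough for Lemma 3.8. We regard $V$ and $\Sigma$ as vector spaces over $\mathbb F_{q_0}$.

*The clients.* A client is an outcome of the following experiment. Choose a scale $s\in\{1,\dots,S\}$ uniformly. Choose independent uniform affine maps $B:\Sigma\to\mathbb F_{q_0}^s$ and $A:\mathbb F_{q_0}^s\to V$, and put $\Lambda=A\circ B$. Independently, choose $m$-wise independent copies $(Z_\ell)_{\ell\in\Sigma}$ of $Z$. For any array $a$, put
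$$X(a)=\sum_\ell a(\Lambda\ell,\ell)Z_\ell.$$
The client's input is the vector $v\in H$ with $\langle v,a\rangle=-\frac{1-\delta}{\sigma(\delta)}X(a)$ for all $a\in H$. These vectors are rational and sum to zero.

The variables $Z_\ell$ can be generated from random polynomials of degree less than $m$, using one finite field for each prime factor, with multiplicity, of the denominator of $\delta$. The experiment thus has a uniform sample space of size $n=|V|^{O(1)}$ with $\delta n$ integral. By construction,
$$\max_{y\in K}\langle y,a\rangle=\mathrm{top}(X(a))\qquad(a\in H).\tag{4}$$
For every array $a$, we also have $\mathbb E[X(a)^2\mid s]=\|a\|^2$.

Fix a unit vector $a\in H$ and put $\mu=\langle a,e\rangle$. We show that $X(a)$ is arbitrarily close in Wasserstein-1 distance to $\mu Z+\tau G$, for some independent random $\tau\in[0,\sqrt{1-\mu^2}]$. All estimates are uniform in $a$ and $N$.

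*Removing exceptional queries.* Let $a'$ be the restriction of $a$ to false pairs. Put $\Gamma(z)=\sum_\ell a'(z,\ell)^2$, so that $\mathbb E\Gamma\le1-\mu^2$. Lemma 3.8 gives $\mathbb E|X(a-a'-\mu e)|\le\epsilon$.

At scale $s$, we successively remove three sets of queries from $a'$. The image of $A$ consists of at most $q_0^s$ uniformly distributed queries. If it meets a set with probability $p$, then removing that set changes $X$ by at most $\sqrt p$ in $L^1$, by Cauchy–Schwarz.

1. Remove the queries with $\Gamma(z)>\eta q_0^{s+1}$. They are met with probability at most $1/(\eta q_0)$.
2. Remove the queries with $\max_\ell|a'(z,\ell)|>\eta$. By Lemma 3.8, they are met with probability at most $q_0^S\epsilon/\eta$.
3. Remove the queries with $\eta q_0^s<\Gamma(z)\le\eta q_0^{s+1}$. These sets are disjoint for different $s$. Averaged over $s$, the removed part has second moment at most $1/S$.

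Let $a_s$ be the remaining array. By the order of the constants, $X(a)$ is arbitrarily close in $L^1$ to $X(\mu e+a_s)$.

*The remaining variance.* Put $U=\sum_\ell a_s(\Lambda\ell,\ell)^2$. Given $s$, its mean is at most $1-\mu^2$. For $\ell\ne\ell'$, we have $B\ell=B\ell'$ with probability $q_0^{-s}$. Otherwise, $\Lambda\ell$ and $\Lambda\ell'$ are independent and uniform. Hence
$$\mathrm{Var}(U\mid s)\le\mathbb E_z\sum_\ell a_s(z,\ell)^4+q_0^{-s}\,\mathbb E_z\Big(\sum_\ell a_s(z,\ell)^2\Big)^2\le\eta^2+\eta.$$
Thus $U\le1-\mu^2+\eta^{1/3}$ except with probability $2\eta^{1/3}$.

*The hidden bit.* In the satisfiable case, $X(e)$ is the sum of $Z_\ell$ over the labels with $\ell=\pi(\Lambda\ell)$. These labels correspond bijectively to the fixed points of the affine map $B\circ\pi\circ A$. There is exactly one fixed point unless the linear part of this map fixes a nonzero vector. A given nonzero vector is fixed with probability at most $q_0^{-s}$. A union bound over lines gives failure probability at most $1/(q_0-1)$.

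*The limit law.* The last two exceptional events contribute arbitrarily little in $L^1$, again by Cauchy–Schwarz. Fix $(s,\Lambda)$ outside them. Then
$$X(\mu e+a_s)=\mu Z_{\ell^\star}+\sum_{\ell\ne\ell^\star}b_\ell Z_\ell,\qquad|b_\ell|\le\eta,\quad\sum b_\ell^2=U.$$
In the unsatisfiable case, $\mu=0$ and the sum runs over all labels. The first $m$ moments are the same as for fully independent $Z_\ell$. As $\eta\to0$, each fixed moment differs by $o(1)$ from that of $\mu Z+\sqrt U G$.

Along any sequence with $m\to\infty$, $\eta\to0$ and $(\mu,U)$ convergent, the method of moments gives weak convergence. Bounded second moments upgrade this to Wasserstein-1 convergence. Since $(\mu,U)$ ranges over a compact set, the approximation is uniform. Truncating $\sqrt U$ at $\sqrt{1-\mu^2}$ gives the required $\tau$.

*Conclusion.* Adding independent centered Gaussian noise, conditionally on $\tau$, cannot decrease $\mathrm{top}$. By (4), every unit vector $a\in H$ therefore satisfies
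$$\max_{y\in K}\langle y,a\rangle\le\mathrm{top}\big(\mu Z+\sqrt{1-\mu^2}\,G\big)+\zeta.$$
In the unsatisfiable case, this gives $K\subseteq B(0,\sqrt\beta+\zeta)$. The bound on the entries is Lemma 3.8. In the satisfiable case, Lemma 3.9 gives $K\subseteq B((1-\gamma/2)e,\ \gamma/2+\zeta)$. Finally, $X(e)$ is close to $Z$, so the maximum in (4) is at least $1-\zeta$ for $a=e$. It is attained in $S_{\rm Cent}$. ∎

*Proof of Theorem 3.1(2).* Run the assumed algorithm on the layout of Lemma 3.10. Let $o$ be its output point, and let $a$ be the orthogonal projection of $o$ onto $H$. Call $o$ *revealing* if
$$\mathbb E_z\max_\ell|a(z,\ell)|>\zeta\|a\|.$$
This can be checked in time polynomial in the size of the layout. It never holds for an unsatisfiable formula. For a satisfiable formula, it holds whenever $\langle o,e\rangle>\zeta\|o\|$.

Suppose the algorithm has ratio $\alpha<2/\gamma$. Choose $\zeta$ with $\gamma/2+\zeta\le1$ and $\alpha(\gamma/2+\zeta)<1-4\zeta$. In the satisfiable case, $c^\star$ may be the non-faulty centroid. Hence $\|o-c^\star\|<1-4\zeta$ with probability at least $2/3$. In that event, $\langle o,e\rangle>3\zeta$ and $\|o\|\le1+2\,\mathrm{Rad}\le3$, so $o$ is revealing. We accept the formula exactly when $o$ is revealing.

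Suppose instead that the algorithm is a certified $\kappa$-approximation with $\kappa<1/\sqrt\beta$. Choose $\zeta$ with $\kappa(\sqrt\beta+\zeta)<1-2\zeta$. We accept when $\rho\ge1-2\zeta$ or $o$ is revealing. Assume that the algorithm succeeds. An unsatisfiable formula is then rejected. For a satisfiable formula with $\rho<1-2\zeta$, the ball contains $0$ and $c^\star$. Thus $\|o\|<1$ and $\langle o,e\rangle>\zeta$, and we accept.

In both cases, we decide satisfiability of isolated formulas in randomized time $2^{O(N/\log N)}$. This contradicts rETH. ∎

### 3.3 Silent clients and peer-to-peer networks

In [1], the server receives between $n-t$ and $n$ vectors, and the candidates are formed from the received ones. By staying silent, Byzantine clients can make the effective fraction $\delta$ arbitrarily small.

**Corollary 3.11.** Fix a rational value of $t/n$ in $(0,1/3)$, and allow silent clients. Under rETH, the best polynomial-time centroid approximation ratio is exactly $2$, under both weak and strong validity.

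*Proof.* If $n-t$ received vectors coincide, output their common value. Otherwise, output the average of the received vectors. This rule satisfies strong validity. Its output lies in $K$, so its ratio is at most $2$.

Given $\alpha<2$, choose a rational $\delta<t/n$ with $2/\gamma>\alpha$. Take the hard layouts for this $\delta$, and add silent clients until the Byzantine fraction has the prescribed value. To make their number integral, first replicate all vectors equally often, which leaves $K$ unchanged. Theorem 3.1(2) excludes ratio $\alpha$. ∎

The corollary also holds for exact agreement in a synchronous, fully connected peer-to-peer network with polynomial total computation. For the lower bound, a server can simulate an execution in which all non-silent parties follow the protocol. For the upper bound, the parties obtain a common list of vectors by interactive consistency, using a polynomial-time Byzantine agreement protocol [19], and apply the deterministic rule above.
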